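# Optimal Constants for Heavy-Tailed Mean Estimation with Unknown Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a mean from $n$ samples when only a central moment $\sigma_p^p$ of order $p\in(1,2]$ is finite. At confidence $1-\delta$ the optimal error has order $\sigma_p(\ln(1/\delta)/n)^{1-1/p}$. Its exact constant is known when $\sigma_p$ is given, and for $p=2$ Lee and Valiant showed that the same constant can be reached without this information. We prove that this fails for every $p<2$, and we determine the exact constant for an unknown $\sigma_p$. More generally, we characterize the families of constants that one estimator can attain for several values of $p$ at once, and we construct an estimator for each such family. When neither $p$ nor $\sigma_p$ is known, the best constant valid for all $p$ is approximately $1.548$. We also find the exact trade-off between the constant under finite variance and the constant under the heaviest tails.

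## 1 Introduction

Mean estimation is a basic step in bandit algorithms, empirical risk minimization and stochastic optimization. With heavy-tailed observations the sample mean is unreliable at high confidence, and it is replaced by a robust estimator. Several robust estimators have an error of optimal order, so they are compared by their leading constants. These constants matter most when the variance is infinite. Under a $p$-th moment assumption, a factor $A$ in the error costs a factor $A^{p/(p-1)}$ in the sample size.

For finite variance the leading constant is understood. Catoni [5] attained the Gaussian constant $\sqrt2$ with a known variance, and Lee and Valiant [11] attained it with an unknown one. For $p<2$ there are two groups of methods, each with a limitation. Estimators built on an influence function [2, 12] reach the optimal constant [17], but only when tuned with both $p$ and the value of the moment. That value cannot be bounded from the sample, since it may be carried by outcomes too rare to be observed. The median of means [4] and the Lee–Valiant estimator [10] need no such tuning, but for $p<2$ they are only known to be optimal in order. To our knowledge, it has been open whether the optimal constant survives when the moment is unknown, and what replaces it otherwise.

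In this paper we answer both questions. We reduce adaptive estimation, without loss in the constant, to an inequality between moments and the Chernoff divergence. We then solve this inequality in the main cases of interest.

We make four contributions. First, we show that an unknown moment strictly increases the optimal constant for every $p\in(1,2)$. Second, we give a necessary and sufficient condition for a family of constants to be attainable by one estimator, together with an estimator and a finite-sample bound. Third, we find the exact constant when $p$ is known and the moment is not. At $p=3/2$, the missing information costs about $45\%$ more samples. Finally, when $p$ is also unknown, we find the best uniform constant and the trade-off between the two ends of the range of $p$.

## 2 Preliminaries

**Mean Estimation with Unknown Moments.** For $p\in(1,2]$, let $\mathcal P_p$ be the set of laws on $\mathbb R$ with a finite $p$-th moment. We write $\mu(P)$ for the mean and $\sigma_p(P):=(\mathbb E_P|X-\mu(P)|^p)^{1/p}$. The exponents conjugate to $p$ and $p'$ are $q:=p/(p-1)$ and $q'$. We observe i.i.d. samples $X_1,\dots,X_n$ from $P$.

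For asymptotic statements, fix any sequence $\delta_n$ such that $\tau_n:=\ln(1/\delta_n)$ satisfies $\tau_n\to\infty$ and $\tau_n/n\to0$. This is the regime of [11], and our results do not depend on the choice of sequence. A *profile* is a family $K=(K_p)_{p\in\Pi}$ of positive numbers indexed by a nonempty set $\Pi\subset(1,2]$.

**Definition 1.** A profile is *attainable* if there is one sequence of estimators $\hat\mu_n$, possibly randomized, with the following property. For every $p\in\Pi$, every $\xi>0$ and all $n\ge n_0(p,\xi)$,
$$
\sup_{P\in\mathcal P_p}\ \mathbb P\Big(|\hat\mu_n-\mu(P)|>(1+\xi)\,K_p\,\sigma_p(P)\,(\tau_n/n)^{1/q}\Big)\le\delta_n .
$$

The estimator is never given $\sigma_p(P)$. It knows the order of the moment when $\Pi=\{p\}$, and has no information about it when $\Pi=(1,2]$.

For $u,v\ge0$ and $\alpha\in(0,1)$, and for vectors $\mathbf u,\mathbf v$, define
$$
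d_\alpha(u,v):=\alpha u+(1-\alpha)v-u^\alpha v^{1-\alpha},\qquad D(\mathbf u,\mathbf v):=\sup_{0<\alpha<1}\sum_j d_\alpha(u_j,v_j).
$$
Thus $D$ is the Chernoff divergence between two vectors of independent Poisson counts. For a single coordinate and $0<v<1$ it has the closed form
$$
c(v):=\max_\alpha d_\alpha(1,v)=1-\zeta+\zeta\ln\zeta,\qquad \zeta=\frac{1-v}{\ln(1/v)} .
$$

**Related Work.** Bubeck et al. [4] proved that the median of means attains the rate $\sigma_p(\tau_n/n)^{1/q}$, and Devroye et al. [8] proved a lower bound of the same order. Degenne and Mathieu [7] obtained lower bounds through the Chernoff divergence, which is also our approach.

Catoni's influence function was extended to $p<2$ in [2, 6, 12]. K. Lee et al. [12] found the smallest coefficient $b_p$ such that
$$
(1+x+b_p|x|^p)(1-x+b_p|x|^p)\ge1\qquad\text{for all }x. \tag{1}
$$
They used it in an estimator that needs no moment bound, but whose error grows linearly in $\ln(1/\delta)$. When the moment is known, the same coefficient gives the leading constant
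$$
C_p:=\sqrt p\,(2-p)^{1/p-1/2},\qquad C_2:=\sqrt2 .
$$
Van Parys and Zwart [17] recently proved that $C_p$ is optimal for a known moment. Their work is the closest to ours. It relies on the convexity of the moment class and on a symmetric Hellinger exponent, and its estimators require both $p$ and the moment.

For an unknown moment, the exact constant was known only for $p=2$ [11]; see [15] for finite-sample refinements. J. C. H. Lee et al. [10] showed that the estimator of [11] is also optimal in order for every $p<2$.

## 3 Unattainability of the Known-Moment Constant

We begin with the lower bound. Write $\|x\|_{p,\mathbf u}:=(\sum_j u_j|x_j|^p)^{1/p}$.

**Definition 2.** A profile is *admissible* if
$$
\sum_{j=1}^m x_j(u_j-v_j)\le K_p\|x\|_{p,\mathbf u}+K_{p'}\|x\|_{p',\mathbf v} \tag{2}
$$
for all $p,p'\in\Pi$, all $m\ge1$, all $x\in\mathbb R^m$, and all $\mathbf u,\mathbf v\in(0,\infty)^m$ with $D(\mathbf u,\mathbf v)\le1$.

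**Theorem 1.** *Every attainable profile is admissible.*

Appendix A turns a violation of (2) into two laws that the estimator must distinguish, although no test can do so at level $\delta_n$.

Taking $m=1$, $x_1=1$ and $(u_1,v_1)=(1,v)/c(v)$ in (2) gives the necessary condition
$$
1-v\le K_p\,c(v)^{1/q}+K_{p'}\,v^{1/p'}c(v)^{1/q'},\qquad 0<v<1. \tag{3}
$$
For $p'=p$ it reads $K_p\ge A_p$, where
$$
\boxed{\;A_p:=\sup_{0<v<1}\ \frac{1-v}{(1+v^{1/p})\,c(v)^{1-1/p}}\;} \tag{4}
$$

**Corollary 1.** *Every attainable profile satisfies $K_p\ge A_p$. Moreover, $A_2=C_2=\sqrt2$, while $A_p>C_p$ for every $p\in(1,2)$.*

The comparison with $C_p$ is proved in Appendix C. The laws behind (3) are two Bernoulli laws with different moments. An adaptive estimator must be more accurate on the one with the smaller moment, and this requirement is absent when a common moment bound is supplied. For $p=2$ the supremum in (4) is approached as $v\to1$, where the two moments agree, so the requirement costs nothing.

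## 4 Adaptive Estimation with Intersected Intervals

We now construct an estimator for every admissible profile. It collects the laws under which the sample is plausible, and places an interval around the mean of each. The radius of the interval is the error that would be allowed if that law were the true one. The estimator returns a point common to all of these intervals.

The plausible laws form an empirical likelihood region [14] with additional mass outside the sample, as in [1, 9]. Intersecting intervals is Lepski's device [13], which was applied to mean estimation in [8]. Below, $\Delta_x$ is the point mass at $x$.

> **Algorithm 1** (Intersected intervals)
>
> **Input:** samples $X_1,\dots,X_n$, level $\delta\in(0,1)$, admissible profile $K$.
>
> 1. Set $t:=\ln(3/\delta)+2\ln\ln(3/\delta)+12$.
> 2. Set $\kappa_p:=K_p(t/n)^{1/q}$ and $\Pi_n:=\{p\in\Pi:\kappa_p<1\}$. If $\Pi_n$ is empty, return $0$. Otherwise set $\rho_p:=\kappa_p/(1-\kappa_p)$ for $p\in\Pi_n$.
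> 3. Let $\mathcal Q$ be the set of laws $\sum_i w_i\Delta_{X_i}+(1-\sum_i w_i)G$, where $G$ is any finitely supported law, $w_i>0$, $\sum_i w_i\le1$ and $\prod_i(nw_i)\ge e^{-t}$.
> 4. Over $Q\in\mathcal Q$ and $p\in\Pi_n$, compute $\underline\mu:=\sup\{\mu(Q)-\rho_p\sigma_p(Q)\}$ and $\overline\mu:=\inf\{\mu(Q)+\rho_p\sigma_p(Q)\}$.
> 5. Return $\hat\mu:=(\underline\mu+\overline\mu)/2$.

The optimization is finite-dimensional. By Jensen's inequality, the smallest value of $\sigma_p(Q)^p$ among laws in $\mathcal Q$ with mean $y$ is the infimum over the weights of the convex function
$$
\sum_i w_i|X_i-y|^p+\frac{|\sum_i w_i(X_i-y)|^p}{(1-\sum_i w_i)^{p-1}} .
$$
It then remains to search over $y$ and $p$. We do not analyze the running time.

### 4.1 Error Analysis for General Profiles

**Theorem 2.** *Let $K$ be admissible. For all $n$, all $\delta\in(0,1)$, all $p\in\Pi_n$ and all $P\in\mathcal P_p$, Algorithm 1 satisfies*
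$$
|\hat\mu-\mu(P)|\le\frac{K_p(t/n)^{1/q}}{1-K_p(t/n)^{1/q}}\ \sigma_p(P)
$$
*with probability at least $1-\delta$. Consequently, a profile is attainable if and only if it is admissible.*

The argument, given in Appendix B, has a deterministic part and a probabilistic part. Any two members of $\mathcal Q$ are close in Chernoff divergence, so (2) forces their intervals to meet. With high probability, some member of $\mathcal Q$ has the same mean and $p$-th central moment as $P$. The estimator never needs to identify that member.

### 4.2 Optimal Constants of Specific Profiles

We first solve (2) when the order of the moment is known.

**Theorem 3.** *Let $p\in(1,2]$ and $\Pi=\{p\}$. Then $K_p$ is attainable if and only if $K_p\ge A_p$.*

Thus Bernoulli laws are least favorable among all laws with a finite $p$-th moment. The main step, in Appendix C, is an asymmetric counterpart of (1). For every $\gamma\in(0,1)$ we find a single $\alpha\in(0,1)$ such that
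$$
|u-v|^p\le A_p^p\;d_\alpha(u,v)^{p-1}\Big(\frac{u}{\gamma^{p-1}}+\frac{v}{(1-\gamma)^{p-1}}\Big)\qquad\text{for all }u,v>0. \tag{5}
$$
The parameter $\gamma$ encodes the ratio of the two unknown moments. Inequality (1) is the dual form of the symmetric case $\alpha=\gamma=1/2$, in which $A_p$ can be replaced by $C_p$.

Next, suppose that the order is unknown as well. We consider profiles that interpolate geometrically between a value $a$ at $p=2$ and a value $b$ in the limit $p\to1$.

**Theorem 4.** *Let $0<a\le b$ and $\Pi=(1,2]$. The profile $K_p=a^{2-2/p}\,b^{2/p-1}$ is attainable if and only if*
$$
a\ge\sqrt2\qquad\text{and}\qquad 1-v\le a\sqrt{c(v)}+bv\quad\text{for all }v\in(0,1). \tag{6}
$$
*Condition (6) is also necessary for any attainable profile on $(1,2]$ with $K_2=a$ and $\liminf_{p\to1}K_p=b$.*

Appendix D proves sufficiency by placing an intermediate vector between $\mathbf u$ and $\mathbf v$ whose relative deviations from both are small in $L_2$ and in $L_\infty$. The two ends of the trade-off are as follows.

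**Corollary 2.** *Define*
$$
A_\star:=\sup_{0<v<1}\frac{1-v}{\sqrt{c(v)}+v}\approx1.548,\qquad B_\star:=\sup_{0<v<1}\frac{1-v-\sqrt{2c(v)}}{v}\approx4.19 .
$$

1. *The smallest constant that one estimator attains for all $p\in(1,2]$ is $A_\star$.*
2. *One estimator attains $K_p=2^{1-1/p}B_\star^{2/p-1}$ for all $p\in(1,2]$. Every attainable profile on $(1,2]$ with $K_2=\sqrt2$ has $\liminf_{p\to1}K_p\ge B_\star$.*
3. *No estimator attains both $A_2$ and $A_{3/2}$. In fact, $K_2=\sqrt2$ forces $K_{3/2}>1.63$.*

## 5 Numerical Comparison

Table 1 compares the three levels of prior knowledge. Its decimals, like those of $A_\star$ and $B_\star$, are numerical evaluations of the one-variable formulas above.

| $p$ | 1.1 | 1.25 | 1.5 | 1.75 | 1.9 | 2 |
|---|---|---|---|---|---|---|
| $C_p$: order and moment known | 1.005 | 1.026 | 1.091 | 1.198 | 1.297 | 1.414 |
| $A_p$: only the order known | 1.052 | 1.131 | 1.236 | 1.314 | 1.358 | 1.414 |
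| $A_\star$: neither known, one constant for all $p$ | 1.548 | 1.548 | 1.548 | 1.548 | 1.548 | 1.548 |
| Sample-size ratio $(A_p/C_p)^q$ | 1.66 | 1.63 | 1.45 | 1.24 | 1.10 | 1 |

**Table 1.** Optimal leading constants. The first row and the value $A_2$ were previously known.

The trade-off in Theorem 4 is steep. Raising the finite-variance constant from $1.414$ to $1.548$ lowers the constant near $p=1$ from $4.19$ to $1.548$. For comparison, the bound of [10], as we recall it, is the geometric profile with $a=\sqrt2$ and $b=5.6$. Part 2 of Corollary 2 improves that profile at every $p<2$ and gives the smallest possible $b$.

## 6 Conclusion

We have determined the exact leading constant for heavy-tailed mean estimation with an unknown moment. Within $1<p\le2$, adaptation to the moment is free only at $p=2$, and adaptation to its order has a further cost. Theorem 2 characterizes every attainable profile, and Theorems 3 and 4 make the characterization explicit in two cases. An explicit description for arbitrary profiles remains open. We have not optimized the lower-order terms in $t$, which are substantial at moderate confidence levels.

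---

# Appendix

Throughout, $\beta:=1-\alpha$. The function $d_\alpha(u,v)$ is concave in $\alpha$. It is convex and positively homogeneous in $(u,v)$, and $d_\alpha(v,u)=d_\beta(u,v)$. For $u,v>0$, put $g=u^\alpha v^\beta$ and $d'_\alpha=\partial_\alpha d_\alpha=u-v-g\ln(u/v)$. Then
$$
d_\alpha+\beta d'_\alpha=u-g+g\ln(g/u),\qquad d_\alpha-\alpha d'_\alpha=v-g+g\ln(g/v). \tag{7}
$$

We use the minimax theorem [16] in the following form. Let $I$ be compact and convex, and let $J$ be convex. If $\Phi$ is continuous on $I\times J$, convex in its first argument and concave in its second, then $\min_I\sup_J\Phi=\sup_J\min_I\Phi$.

## A Lower Bound for Adaptive Estimators

**Proof of Theorem 1.** Suppose that $K$ is attainable and that (2) fails for some $p,p',x,\mathbf u,\mathbf v$. Then $\mathbf u\ne\mathbf v$. After multiplying both vectors by a number slightly below one, we may assume that $D:=D(\mathbf u,\mathbf v)<1$ and that (2) still fails.

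Write $\tau=\tau_n$ and $r=\tau/n$. Draw a label $J\in\{0,\dots,m\}$ and set $X=x_J$, with $x_0=0$. Under $P_n$ the label $j\ge1$ has probability $ru_j$, and under $Q_n$ it has probability $rv_j$. These are valid laws for large $n$, and
$$
\mu(P_n)-\mu(Q_n)=r\sum_j x_j(u_j-v_j).
$$
Both means are $O(r)$, so Minkowski's inequality gives
$$
\sigma_p(P_n)r^{1/q}\le r\big(\|x\|_{p,\mathbf u}+o(1)\big),\qquad \sigma_{p'}(Q_n)r^{1/q'}\le r\big(\|x\|_{p',\mathbf v}+o(1)\big).
$$
For small $\xi$ and large $n$, the two intervals prescribed by Definition 1 are therefore disjoint. The estimator then yields a test between $P_n$ and $Q_n$ whose two error probabilities sum to at most $2e^{-\tau}$.

Let $\alpha$ attain the supremum defining $D$. It is an interior point, because the sum vanishes at $\alpha=0$ and $\alpha=1$. Put $g_j=u_j^\alpha v_j^\beta$. By stationarity and (7),
$$
\sum_j\big(u_j-g_j+g_j\ln(g_j/u_j)\big)=\sum_j\big(v_j-g_j+g_j\ln(g_j/v_j)\big)=D .
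$$
Let $E$ be the event that each label $j\ge1$ occurs exactly $N_j=\lceil\tau g_j\rceil$ times, and let $N=\sum_jN_j$. Since $\tau\to\infty$ and $N=O(\tau)=o(n)$, Stirling's formula gives
$$
\mathbb P_{P_n}(E)=\frac{n!}{(n-N)!}\Big(1-r\sum_j u_j\Big)^{n-N}\prod_j\frac{(ru_j)^{N_j}}{N_j!}=e^{-\tau D+o(\tau)} .
$$
The same estimate holds under $Q_n$. Given $E$, the sample has the same distribution under both laws. The two error probabilities of any test thus sum to at least $e^{-\tau D+o(\tau)}$. This exceeds $2e^{-\tau}$ for large $n$, a contradiction. ∎

## B Error Analysis for General Profiles

**Lemma 1.** *Let $K$ be admissible. For every sample, all $Q,Q'\in\mathcal Q$ and all $p,p'\in\Pi_n$,*
$$
\mu(Q)-\mu(Q')\le\rho_p\sigma_p(Q)+\rho_{p'}\sigma_{p'}(Q').
$$

*Proof.* Put $r=t/n$, and let $w,w'$ be the weights of $Q,Q'$. Let $Q_j,Q'_j$ be the masses of the two laws at the points $y_j$ of their joint support. Apply Hölder's inequality within each group of equal observations, and then the AM–GM inequality. This gives
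$$
\sum_j Q_j^\alpha (Q'_j)^\beta\ge\sum_i w_i^\alpha(w'_i)^\beta\ge\Big(\prod_i(nw_i)^\alpha(nw'_i)^\beta\Big)^{1/n}\ge e^{-r}.
$$
Hence $\sum_jd_\alpha(Q_j,Q'_j)\le r$ for every $\alpha$.

For $\xi>0$ set $u_j=Q_j/r+\xi$ and $v_j=Q'_j/r+\xi$. Since $d_\alpha$ is subadditive and $d_\alpha(\xi,\xi)=0$, we have $D(\mathbf u,\mathbf v)\le1$. Apply (2) with $x_j=y_j-y$, let $\xi\to0$, and multiply by $r$. For every $y\in\mathbb R$ we obtain
$$
\Gamma:=\mu(Q)-\mu(Q')\le\kappa_p\|X-y\|_{L_p(Q)}+\kappa_{p'}\|X-y\|_{L_{p'}(Q')}.
$$
We may assume $\Gamma>0$. Choose $y=\mu(Q')$ if $\kappa_p\le\kappa_{p'}$, and $y=\mu(Q)$ otherwise. Then
$$
\Gamma\le\kappa_p\sigma_p(Q)+\kappa_{p'}\sigma_{p'}(Q')+\min(\kappa_p,\kappa_{p'})\,\Gamma ,
$$
and rearranging proves the lemma. ∎

The next lemma uses the duality of [1, 9] and the shrinking argument of [3]. The bound in [1] has an additive term of order $\ln n$, which is too large when $\tau_n$ grows slowly. We avoid it by localizing to a Hellinger ball.

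**Lemma 2.** *Let $P\in\mathcal P_p$. With probability at least $1-\delta$, some $Q\in\mathcal Q$ has $\mu(Q)=\mu(P)$ and $\sigma_p(Q)=\sigma_p(P)$.*

*Proof.* If $\sigma_p(P)=0$, take the empirical law. Otherwise an affine change of variable lets us assume $\mu(P)=0$ and $\sigma_p(P)=1$. Define
$$
y(x)=(x,|x|^p-1),\qquad f_\lambda(x)=1+\langle\lambda,y(x)\rangle,\qquad \Lambda=\{\lambda\in\mathbb R^2:f_\lambda\ge0\text{ on }\mathbb R\}.
$$
The set $\Lambda\subset[-1,1]\times[0,1]$ is compact and convex. It contains $0$, and $(0,1/2)$ is an interior point. We have $\mathbb Ef_\lambda(X)=1$. The function $W(\lambda)=\prod_if_\lambda(X_i)$ is log-concave on $\Lambda$, with $W(0)=1$.

*Step 1: with probability at least $1-\delta$, we have $\max_\Lambda W<e^t$.* Put
$$
s=\ln(3/\delta)>1,\qquad \eta=\frac1{100s},\qquad R=s+2\ln(2/\eta).
$$
Define a continuous pseudometric on $\Lambda$ by
$$
\mathsf h(\lambda,\lambda')^2=\tfrac n2\,\mathbb E\big(\sqrt{f_\lambda}-\sqrt{f_{\lambda'}}\big)^2=n\big(1-\mathbb E\sqrt{f_\lambda f_{\lambda'}}\big).
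$$
Its square is convex in each argument. Let $H(\lambda)=\mathsf h(0,\lambda)^2$ and $B=\{\lambda\in\Lambda:H(\lambda)\le2R\}$. The convex set $B$ contains a small multiple of $\Lambda$, so it has positive area. Let $\pi$ be the uniform law on $B$.

We have $\mathbb EW(\lambda)=1$ and $\mathbb E\sqrt{W(\lambda)}=(1-H(\lambda)/n)^n\le e^{-H(\lambda)}$. With $f=f_\lambda(X)$ we also have
$$
\mathbb E\frac1{f_{\lambda/2}(X)}=\mathbb E\frac2{1+f}=1+\mathbb E\frac{(f-1)^2}{2(1+f)}\le1+\mathbb E(\sqrt f-1)^2=1+\frac{2H(\lambda)}n .
$$
By Fubini's theorem and Markov's inequality, with probability at least $1-3e^{-s}=1-\delta$,
$$
\int W\,d\pi\le e^s,\qquad\int\sqrt W e^H\,d\pi\le e^s,\qquad\int\frac{\pi(d\lambda')}{W(\lambda'/2)}\le e^{s+4R}\le e^{5R}. \tag{8}
$$

Assume (8), and fix $\lambda\in B$ with $W(\lambda)\ge1$. Let $\pi_\lambda$ be the law of $(1-\eta)\lambda+\eta\lambda'/2$ for $\lambda'\sim\pi$. It is supported in $B$, and $\pi_\lambda\le(2/\eta)^2\pi$. Put $S=\int\ln W\,d\pi_\lambda$. Log-concavity, Jensen's inequality and (8) give
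$$
(1-\eta)\ln W(\lambda)-5\eta R\le S\le R,\qquad \frac S2+\int H\,d\pi_\lambda\le R. \tag{9}
$$

Suppose that $H(\lambda)=2R$. The $\mathsf h$-diameter of $B$ is at most $2\sqrt{2R}$. By convexity of $\mathsf h(\lambda,\cdot)^2$, the support of $\pi_\lambda$ lies within distance $2\sqrt{2R\eta}$ of $\lambda$. On this support,
$$
H\ge2R(1-2\sqrt\eta)^2\ge1.28R .
$$
Since $S\ge-0.05R$, this contradicts the last inequality of (9). Thus $W<1$ wherever $H=2R$.

The set $\{W\ge1\}$ is convex and contains $0$, so it lies in $B$. The first part of (9) now gives
$$
\max_\Lambda\ln W\le\frac{1+5\eta}{1-\eta}R\le R+7\eta R<t ,
$$
where we used $R\le s+2\ln s+10.6\le13s$.

*Step 2: construction of $Q$.* Let $\hat\lambda$ maximize $W$, and assume $W(\hat\lambda)<e^t$. Since $W(\hat\lambda)\ge1$, we can define
$$
\omega_i=\frac1{nf_{\hat\lambda}(X_i)},\qquad \bar y=\sum_i\omega_i\,y(X_i),\qquad\omega_0=\langle\hat\lambda,\bar y\rangle=1-\sum_i\omega_i .
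$$
First-order optimality gives $\langle\lambda,\bar y\rangle\le\omega_0$ for all $\lambda\in\Lambda$. In particular $\omega_0\ge0$. For $\xi>0$, the point $y^*=-\bar y/(\omega_0+\xi)$ therefore satisfies $1+\langle\lambda,y^*\rangle\ge0$ for all $\lambda\in\Lambda$.

The convex hull of $y(\mathbb R)$ is the epigraph of $|x|^p-1$, which is closed and has $0$ in its interior. If $y^*$ were outside it, strict separation would give $\lambda\in\Lambda$ with $1+\langle\lambda,y^*\rangle<0$. Hence $y^*=\int y\,dG$ for some finitely supported law $G$. The law
$$
Q=\frac{\sum_i\omega_i\Delta_{X_i}+(\omega_0+\xi)G}{1+\xi}
$$
satisfies $\int y\,dQ=0$, so $\mu(Q)=0$ and $\sigma_p(Q)=1$. Its weights satisfy $\prod_i(nw_i)=(1+\xi)^{-n}/W(\hat\lambda)$, which is at least $e^{-t}$ for small $\xi$. ∎

**Proof of Theorem 2.** The set $\mathcal Q$ contains the empirical law. By Lemma 1, $\underline\mu\le\overline\mu$ and both are finite. They are measurable, being a supremum and an infimum of continuous functions of the sample, indexed by $(w,G,p)$. Their midpoint satisfies
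$$
|\hat\mu-\mu(Q)|\le\rho_p\sigma_p(Q)\qquad\text{for all }Q\in\mathcal Q,\ p\in\Pi_n .
$$
Lemma 2 now gives the error bound. Along the sequence $\delta_n$ we have $t/\tau_n\to1$, and $\kappa_p\to0$ for each fixed $p$. Thus $K$ is attainable. The converse is Theorem 1. ∎

## C Optimal Constant for a Known Order

Put $\epsilon=p-1\in(0,1]$ and $L_\gamma(u,v)=\gamma^{-\epsilon}u+(1-\gamma)^{-\epsilon}v$.

**Lemma 3.** *Let $u>v>0$ and $\ell=\ln(u/v)$.*

1. *The maximizer of $\alpha\mapsto d_\alpha(u,v)$ is $\alpha_*=\ell^{-1}\ln\int_0^1e^{\ell s}ds$. It lies in $(1/2,1)$ and increases with $\ell$.*
2. *The function $F_\epsilon(\alpha):=d_\alpha(u,v)^\epsilon L_\alpha(u,v)$ is strictly decreasing on $[1/2,1)$. For $\epsilon=1$ it is strictly decreasing on $(0,1)$.*
3. *For each $\alpha$, the function $M_\alpha(x):=(1-x)^2/d_\alpha(1,x)$, extended continuously to $x=1$, is positive, increasing and concave on $(0,\infty)$.*

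*Proof.* For part 1, solve $d'_\alpha=0$. The range and monotonicity follow from the power mean inequality.

For part 2, let $\chi(y)=\int_0^yse^sds=1-e^y+ye^y$. For $y>0$ we have $\chi(-y)<y^2/2<\chi(y)$. By (7),
$$
\Big(\frac{d_\alpha}\alpha\Big)'=-\frac{v\chi(\alpha\ell)}{\alpha^2}<-\frac{v\ell^2}2,\qquad\Big(\frac{d_\alpha}\beta\Big)'=\frac{u\chi(-\beta\ell)}{\beta^2}<\frac{u\ell^2}2 .
$$
Since $F_\epsilon=u(d_\alpha/\alpha)^\epsilon+v(d_\alpha/\beta)^\epsilon$, it follows that
$$
F_\epsilon'(\alpha)<\tfrac12\,\epsilon uv\ell^2d_\alpha^{\epsilon-1}\big(\beta^{1-\epsilon}-\alpha^{1-\epsilon}\big).
$$
The right side is nonpositive if $\alpha\ge1/2$ or $\epsilon=1$.

For part 3, use the identity $x^\beta=\frac{\sin\pi\beta}\pi\int_0^\infty\frac x{x+s}s^{\beta-1}ds$. Subtracting each side from its tangent line at $x=1$ gives
$$
d_\alpha(1,x)=(1-x)^2T(x),\qquad T(x)=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{s^\beta\,ds}{(1+s)^2(x+s)} .
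$$
The function $T$ is positive and decreasing, and Cauchy–Schwarz gives $2T'^2\le TT''$. Hence $M_\alpha=1/T$ is increasing, and $M_\alpha''=(2T'^2-TT'')/T^3\le0$. ∎

The bound
$$
c(v)\ge d_{1/2}(1,v)=\tfrac12(1-\sqrt v)^2\ge\tfrac18(1-v)^2 \tag{10}
$$
shows that $A_p\le8^{1/q}<\infty$. Convexity of $x^p$ gives $(u^{1/p}+v^{1/p})^p\le L_\gamma(u,v)$. By homogeneity, (4) therefore implies
$$
(u-v)^p\le A_p^p\,d_{\alpha_*}(u,v)^\epsilon L_\gamma(u,v)\qquad\text{for all }u>v>0,\ \gamma\in(0,1). \tag{11}
$$

**Proof of Corollary 1.** The inequality $K_p\ge A_p$ is (3). For $p=2$, (10) gives $A_2\le\sqrt2$. Equality follows from $c(v)\sim(1-v)^2/8$ as $v\to1$.

For $p<2$, choose $u>v>0$ with $u+v=1$ and $2\sqrt{uv}=p-1$. Then $(u-v)^2=p(2-p)$ and $F_\epsilon(1/2)=(2-p)^\epsilon$. By Lemma 3(2), and by (11) with $\gamma=\alpha_*$,
$$
C_p^p=\frac{(u-v)^p}{F_\epsilon(1/2)}<\frac{(u-v)^p}{F_\epsilon(\alpha_*)}\le A_p^p .\qquad∎
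$$

In (11) the exponent $\alpha_*$ depends on $(u,v)$. The next lemma removes this dependence.

**Lemma 4.** *For every $\gamma\in(0,1)$ there is an $\alpha\in(0,1)$ for which (5) holds.*

*Proof.* By symmetry assume $\gamma\ge1/2$.

*Step 1: a single pair with $u>v$.* We claim that some $\alpha\in[1/2,\gamma]$ satisfies (5) at this pair. If $\alpha_*\le\gamma$, take $\alpha=\alpha_*$ and use (11). Otherwise take $\alpha=\gamma$. Then (11) and Lemma 3(2) give
$$
(u-v)^p\le A_p^pF_\epsilon(\alpha_*)\le A_p^pF_\epsilon(\gamma).
$$

*Step 2: all pairs with $u>v$.* Normalize $u=1$. On $[1/2,\gamma]\times(0,1)$ consider
$$
\Phi(\alpha,v)=(1-v)^pd_\alpha(1,v)^{-\epsilon}-A_p^pL_\gamma(1,v).
$$
It is convex in $\alpha$, because $d_\alpha$ is positive and concave in $\alpha$. Its first term equals $(1-v)^{1-\epsilon}M_\alpha(v)^\epsilon$, a weighted geometric mean of positive concave functions of $v$. Hence $\Phi$ is concave in $v$. By Step 1 and the minimax theorem, one $\alpha\in[1/2,\gamma]$ satisfies $\Phi(\alpha,\cdot)\le0$. Fix this $\alpha$.

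*Step 3: the reversed pairs.* It suffices to show that, for $u>v$,
$$
d_\alpha(u,v)^\epsilon L_\gamma(u,v)\le d_\alpha(v,u)^\epsilon L_\gamma(v,u). \tag{12}
$$
Let $\varphi(y)=\ln\frac{e^yu+v}{u+e^yv}$. Then $\varphi(0)=0$ and
$$
\varphi'(y)=\frac{u^2-v^2}{u^2+v^2+2uv\cosh y},
$$
so $\varphi$ is increasing and concave on $[0,\infty)$. Since $\alpha\ge\beta$, Lemma 3(2) gives $F_1(\alpha)\le F_1(\beta)$. Equivalently,
$$
\ln\frac{d_\alpha(u,v)}{d_\alpha(v,u)}\le\ln\frac{\alpha u+\beta v}{\beta u+\alpha v}=\varphi\Big(\ln\frac\alpha\beta\Big).
$$
Using concavity of $\varphi$ and then $\gamma\ge\alpha$, we also have
$$
\ln\frac{L_\gamma(v,u)}{L_\gamma(u,v)}=\varphi\Big(\epsilon\ln\frac\gamma{1-\gamma}\Big)\ge\epsilon\,\varphi\Big(\ln\frac\gamma{1-\gamma}\Big)\ge\epsilon\,\varphi\Big(\ln\frac\alpha\beta\Big).
$$
The last two displays prove (12). ∎

**Proof of Theorem 3.** By Corollary 1 and Theorem 2, it remains to verify (2) with $K_p=A_p$. We may assume $x\ne0$. Put $N_u=\|x\|_{p,\mathbf u}$, $N_v=\|x\|_{p,\mathbf v}$ and $\gamma=N_u/(N_u+N_v)$. Take $\alpha$ from Lemma 4. Hölder's inequality gives
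$$
\sum_j|x_j||u_j-v_j|\le A_p\Big(\sum_jd_\alpha(u_j,v_j)\Big)^{1/q}\Big(\frac{N_u^p}{\gamma^\epsilon}+\frac{N_v^p}{(1-\gamma)^\epsilon}\Big)^{1/p}\le A_p(N_u+N_v).\qquad∎
$$

## D Optimal Constants for an Unknown Order

In Lemmas 5–7 we assume (6) and $a\le b$. Since $c(1/45)=0.3940\ldots<0.628^2$, taking $v=1/45$ in (6) gives
$$
b\ge44-28.26\,a\ge4.03-28.26\,(a-\sqrt2). \tag{13}
$$
We will also use the identity $d_{2/3}(1,z^3)=(1-z)^2(2+z)/3$.

**Lemma 5.** *There is an $\alpha_0\in[1/2,2/3]$ such that $u-(1+b)v\le a\sqrt{u\,d_{\alpha_0}(u,v)}$ for all $u>v>0$.*

*Proof.* Normalize $u=1$, and let $\Phi(\alpha,v)=1-(1+b)v-a\sqrt{d_\alpha(1,v)}$. This is convex in $\alpha$. By Lemma 3(3), $\sqrt{d_\alpha(1,v)}=(1-v)M_\alpha(v)^{-1/2}$ is a product of two positive, decreasing, convex functions on $(0,1)$. It is therefore convex, and $\Phi$ is concave in $v$. By the minimax theorem, it suffices to find for each $v$ some $\alpha\in[1/2,2/3]$ with $\Phi(\alpha,v)\le0$.

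Write $v=z^3$. We have $d'_{2/3}(1,v)=1-z^3+3z\ln z$, which is negative at $z=2/9$. By Lemma 3(1), $\alpha_*\le2/3$ for all $z\ge2/9$. For these $z$, (6) gives $\Phi(\alpha_*,v)\le0$.

For $z\le2/9$ we show that $\Phi(2/3,v)\le0$. In this range $d:=d_{2/3}(1,v)$ satisfies
$$
4/9<980/2187\le d\le2/3 .
$$
Hence the claim holds whenever $a\ge3/2$ and $b\ge0$. It also holds at $(a,b)=(\sqrt2,4)$. Indeed, the derivative of $5v+\sqrt{2d}$ in $v$ is
$$
5-\frac{z^{-2}-1}{3\sqrt{2d}}\le5-\frac{77}{8\sqrt3}<0,
$$
and its value at $z=2/9$ is $40/729+\sqrt{1960/2187}>1$.

Finally, $\Phi$ is affine and decreasing in $(a,b)$. For $\sqrt2\le a\le3/2$, (13) places $(a,b)$ above the segment joining $(\sqrt2,4)$ and $(3/2,0)$. The claim follows. ∎

For $k\ge1$ define
$$
h(u,v)=(\sqrt u-\sqrt v)^2,\qquad h_k(u,v)=\frac{k(u-v)^2}{(1+k)(u+kv)} .
$$
Cauchy–Schwarz gives $(\sqrt u+\sqrt v)^2\le(1+1/k)(u+kv)$. Therefore
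$$
h_k\le h=2d_{1/2}\le a^2d_{1/2}, \tag{14}
$$
and $h_k=h$ when $u=k^2v$.

**Lemma 6.** *There is a $k\in(1,b]$ such that $h_k\le a^2d_{\alpha_0}$ for all $u,v>0$, and $h\le a^2d_{\alpha_0}$ whenever $u\ge k^2v$.*

*Proof.* By (14) and concavity in $\alpha$, it suffices to prove both inequalities with $2/3$ in place of $\alpha_0$.

We have $M_{2/3}(z^3)=3(1+z+z^2)^2/(2+z)$. The tangent line of $M_{2/3}$ at the point $z^3$ is $v\mapsto m_0(1+kv)$, where
$$
m_0=\frac{6(1+z)(1+z+z^2)}{(2+z)^2},\qquad k=k(z)=\frac12\Big(\frac1{z^2}+\frac2z-\frac1{1+z}\Big).
$$
Since $M_{2/3}$ is concave, it lies below this line. By homogeneity, $h_k\le\frac{m_0k}{1+k}\,d_{2/3}$. For $z\in[1/2,1]$,
$$
\frac{m_0k}{1+k}=\frac{6(1+z)(1+3z+z^2)}{(2+z)^2(1+2z)}=\frac{7+2z}4-\frac{(2z^2+2z-\frac52)^2+3(z-\frac12)(\frac32-z)}{4(2+z)^2(1+2z)}\le\frac{7+2z}4 .
$$
Choose $z=\min(1,2a^2-7/2)\in[1/2,1]$. Then $h_k\le a^2d_{2/3}$.

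We next check that $k\le b$. The function $k(z)$ is convex and decreasing, with $k(1/2)=11/3$ and $k(1)=5/4$. If $a\ge3/2$, then $k=5/4\le a\le b$. Otherwise $z-\frac12=2(a^2-2)\ge4\sqrt2(a-\sqrt2)$ and $a-\sqrt2<0.09$. By (13),
$$
k\le\tfrac{11}3-\tfrac{29}6\big(z-\tfrac12\big)\le\tfrac{11}3-27(a-\sqrt2)\le b .
$$

The second inequality holds at $u=k^2v$, where $h=h_k$. With $w=(v/u)^{1/6}$,
$$
\frac{d_{2/3}}h=\frac{(1+w)^2(2+w^2)}{3(1+w+w^2)^2}.
$$
The logarithmic derivative in $w$ is $-6w/[(1+w)(2+w^2)(1+w+w^2)]<0$. The ratio thus increases with $u/v$, so the inequality holds for all $u\ge k^2v$. ∎

For $u,v>0$, let $I(u,v)=[0,(1+b)\min(u,v)]$, and put
$$
U(s)=\frac{(s-u)^2}u,\qquad V(s)=\frac{(s-v)^2}v .
$$
Since $b\ge1$, every $s\in I(u,v)$ satisfies $|s-u|\le bu$ and $|s-v|\le bv$.

**Lemma 7.** *For every $\theta\in[0,1]$ there is an $\alpha\in(0,1)$ such that, for all $u,v>0$,*
$$
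\min_{s\in I(u,v)}\big\{\theta U(s)+(1-\theta)V(s)\big\}\le a^2d_\alpha(u,v).
$$

*Proof.* By symmetry assume $\theta\ge1/2$. Take $k$ from Lemma 6. For $1\le\nu\le k$, let $s_\nu=(1+\nu)uv/(u+\nu v)$. This point is at most $(1+\nu)v$ and at most $2u$, so it lies in $I(u,v)$. Direct substitution gives
$$
U(s_\nu)=\frac{u(u-v)^2}{(u+\nu v)^2},\qquad V(s_\nu)=\frac{\nu^2v(u-v)^2}{(u+\nu v)^2},\qquad\frac{\nu U(s_\nu)+V(s_\nu)}{1+\nu}=h_\nu .
$$
If $\theta\le k/(1+k)$, take $\alpha=1/2$ and $s=s_\nu$ with $\nu=\theta/(1-\theta)$. The claim is then (14).

If $\theta>k/(1+k)$, take $\alpha=\alpha_0$ and distinguish three cases.

- If $u\le k^2v$, take $s=s_k$. Then $U\le V$, so $\theta U+(1-\theta)V\le h_k$. Lemma 6 applies.
- If $k^2v<u\le(1+b)^2v$, take $s=\sqrt{uv}\in I(u,v)$. Then $U=V=h$, and Lemma 6 applies.
- If $u>(1+b)^2v$, take $s=(1+b)v$. Then $v\le s\le\sqrt{uv}$, so $V\le h\le U$. Lemma 5 gives $U\le a^2d_{\alpha_0}$. ∎

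**Proof of Theorem 4.** For necessity, Corollary 1 gives $a\ge\sqrt2$. Now take $p=2$ in (3), and let $p'\to1$ along a sequence on which $K_{p'}\to b$. This gives the rest of (6), and it also proves the last statement of the theorem.

For sufficiency we verify (2). Let $D(\mathbf u,\mathbf v)\le1$, and write $U_j,V_j$ for the functions $U,V$ at $(u_j,v_j)$. The function
$$
\theta\sum_jU_j(s_j)+(1-\theta)\sum_jV_j(s_j)
$$
is convex in $\mathbf s\in\prod_jI(u_j,v_j)$ and affine in $\theta\in[0,1]$. By Lemma 7, its minimum over $\mathbf s$ is at most $a^2$ for every $\theta$. The minimax theorem gives one $\mathbf s$ with both $\sum_jU_j(s_j)\le a^2$ and $\sum_jV_j(s_j)\le a^2$.

Since $q\ge2$ and $|1-s_j/u_j|\le b$,
$$
\sum_ju_j\,|1-s_j/u_j|^q\le b^{q-2}a^2=K_p^q .
$$
Hölder's inequality gives $\sum_jx_j(u_j-s_j)\le K_p\|x\|_{p,\mathbf u}$. In the same way, $\sum_jx_j(s_j-v_j)\le K_{p'}\|x\|_{p',\mathbf v}$. Adding the two bounds proves (2), and Theorem 2 completes the proof. ∎

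**Proof of Corollary 2.** The constant $A_\star$ is finite by (10). The constant $B_\star$ is finite because $c(v)\to1$ as $v\to0$. Evaluating at $v=1/45$ shows that $A_\star>\sqrt2$ and $B_\star>4$. Parts 1 and 2 are then the cases $a=b$ and $a=\sqrt2$ of Theorem 4.

For part 3, use (3) with $p=2$, $p'=3/2$ and $v=e^{-3}$, where $c(v)=0.3191\ldots$. It gives
$$
K_{3/2}\ge\frac{1-v-\sqrt{2c(v)}}{v^{2/3}c(v)^{1/3}}>1.63 .
$$
On the other hand, (10) with $w=\sqrt v$ gives $A_{3/2}^3\le\max_{0\le w\le1}2(1-w)(1+w)^3=27/8$. Hence $A_{3/2}\le3/2<1.63$. ∎
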